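# Almost linear time solution of nonsymmetric finite element variational inequalities with generalized box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear variational inequalities with a positive definite, possibly nonsymmetric matrix. The constraints confine small groups of sparse, linearly independent functionals to arbitrary closed convex sets, which are accessed by projections. If the matrix is comparable in energy to a row and column diagonally dominant M-matrix, we construct a randomized solver whose cost is almost linear in the number of nonzero entries plus a sum of local compliances. We apply it to coercive second order systems in two and three dimensions, with uniformly independent constraints of bounded size. On any shape regular mesh with $n$ unknowns and smallest mesh width $n^{-O(1)}$, the error is reduced by a factor $n^{-O(1)}$ in $n^{1+o(1)}$ operations of exact arithmetic, with high probability. This covers contact with arbitrary normals, vector valued obstacle problems and nonsymmetric interior penalty methods. It also covers divergence-free convection with a viscosity at least of the order of the mesh width. No energy functional, maximum principle or mesh hierarchy is needed.

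*Keywords:* variational inequalities, contact problems, nonsymmetric matrices, randomized solvers, complexity

## 1. Introduction

Given a positive definite matrix $A\in\mathbb R^{n\times n}$, which need not be symmetric, and $L\in\mathbb R^n$, we look for $x\in K$ with
$$(y-x)^\top Ax\ge (y-x)^\top L\qquad\text{for all }y\in K,\tag{1}$$
where
$$K:=\{y\in\mathbb R^n\mid B_jy\in C_j,\ j=1,\dots,m\}.\tag{2}$$
Each $B_j\in\mathbb R^{q_j\times n}$ has few nonzero columns, and each $C_j$ is nonempty, closed and convex. Let the matrix $B$ with block rows $B_j$ have full row rank. Then (1) is equivalent to
$$Ax+B^\top\lambda=L,\qquad \lambda_j\in M_j(B_jx)\quad(j=1,\dots,m),\tag{3}$$
where $M_j$ is the normal cone of $C_j$. We admit arbitrary maximal monotone operators $M_j$ in (3), so Tresca friction is included.

Banz, Milicic and Schröder [3] study scalar constraints with disjoint supports, which they call generalized box constraints. They convert these into box constraints by a basis transformation and, for symmetric $A$, prove convergence of an accelerated projected SOR scheme without a rate. Their measured running times for a three-dimensional contact problem grow like $n^{1.3}$ or faster. They also point out that interior penalty methods produce nonsymmetric matrices, which their convergence theory does not cover. This raises the question whether such problems can be solved at essentially the cost of assembling them.

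The known answers need additional structure. Monotone multigrid and constraint decomposition methods [2, 12, 21] minimize an energy on a mesh hierarchy. In three dimensions their global rate bounds deteriorate with a power of the mesh width, and for obstacle problems a matching lower bound was recently given in [22]. The iteration counts of the primal-dual active set method grow under refinement [18]. Domain decomposition solvers of optimal complexity exist for symmetric contact problems on quasi-uniform meshes, where only the boundary is constrained [7, 20]. Chen, Peng and Wang [4] obtain nearly linear time for every symmetric graph Laplacian with bounds on single coordinates, by compressing convex functions of one variable. For recent work on nonsymmetric problems see [10]. We know of no published almost linear bound for general convex constraints on vector valued unknowns throughout the domain, even when $A$ is symmetric.

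We prove such a bound. Suppose that $A$ is comparable in energy to a diagonally dominant M-matrix with symmetric part $U$, and that $B$ is normalized as in Section 2. Theorem 7 solves (3) with a number of operations almost linear in the number of nonzero matrix entries plus
$$\tau=\sum_j|B_jU^{-1}B_j^\top|.$$
The summands measure the displacement caused by a unit force in one constraint. For second order problems with uniformly independent constraints of bounded size, they are bounded in three dimensions and logarithmic in two. This gives Theorem 9: under the assumptions stated in the abstract, the cost is
$$n\exp\big(O(\sqrt{\log n\,\log\log n})\big).$$
The result is asymptotic. Its constants are large, and we make no claim about practical running times.

The solver rests on the fact that adding a multiple of $kU$ to the matrix has two effects. It allows us to retain only one constraint in $k$, chosen at random. It also allows us to move the skew-symmetric part onto roughly one unknown in $k$. A basis transformation then removes all other unknowns. The added term costs roughly $k$ iterations, so the construction can be applied recursively.

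Several ingredients are known. The outer iteration is a variant of the proximal method of multipliers [19]. The sampling step is a preconditioned batch version of Point-SAGA [6], and sampling nonlinear terms by leverage occurs in [1]. Recursion on approximate Schur complements is used in [8]. Adding a multiple of the symmetric part to a directed Laplacian is the partial symmetrization of [13]. The forests in Appendix A follow [4, 17]. Our contribution is the simultaneous reduction of the constraints and of the nonsymmetric matrix, and the resulting complexity bound.

Section 2 reduces (3) to Lipschitz continuous equations, and Section 3 analyzes the sampling. Section 4 contains the basis transformation and the main theorem. Finite element problems are treated in Section 5. A graph theoretic proof is deferred to the appendix.

## 2. Transformation to Lipschitz Continuous Equations

We write $|\cdot|$ for the Euclidean and spectral norms, $\|x\|_U^2:=x^\top Ux$ and $\operatorname{sym}G:=(G+G^\top)/2$. The symbol $\preceq$ denotes the order of symmetric matrices.

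We call $G\in\mathbb R^{n\times n}$ *dominant* if its off-diagonal entries are nonpositive, its row and column sums are nonnegative, and $U=\operatorname{sym}G$ is positive definite. Such a matrix defines a weighted directed graph on $\{0,\dots,n\}$. For distinct $u,v\ge1$ the arc $(u,v)$ has weight $-G_{uv}$. The arcs $(u,0)$ and $(0,u)$ carry the $u$-th row sum and column sum, respectively.

This graph is *balanced*: at each vertex the incoming and outgoing weights agree, and at $u\ge1$ both equal $G_{uu}$. With $x_0=y_0=0$ we therefore have
$$y^\top Gx=\sum_{e=(u,v)}w_e(x_u-x_v)y_u,\qquad \|x\|_U^2=\frac12\sum_{e=(u,v)}w_e(x_u-x_v)^2.\tag{4}$$
Let $D$ be the diagonal of $G$. The inequality $(x_u-x_v)^2\le2x_u^2+2x_v^2$ and the Cauchy–Schwarz inequality in each row give
$$U\preceq2D,\qquad \|Gx\|_{D^{-1}}^2\le2\|x\|_U^2.\tag{5}$$

We make two assumptions.

**(A1)** A dominant matrix $A_0$, with symmetric part $U$ and diagonal $D$, and a number $c_0\ge1$ are given such that, for all $x,y$,
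$$x^\top Ax\ge c_0^{-1}\|x\|_U^2,\qquad |y^\top(A-A_0)x|\le c_0\|x\|_U\|y\|_U.$$

**(A2)** Each $B_j$ has at most $s$ nonzero columns, and $BD^{-1}B^\top\succeq I$. Numbers $\tau_j\ge|B_jU^{-1}B_j^\top|$ are given, and $\tau:=\sum_j\tau_j$.

Assumption (A1) places no sign condition on $A$. It also allows the skew-symmetric part of $A$ to be large relative to $U$. The inequality in (A2) can be achieved by scaling whenever $B$ has full row rank. By (5) we have $\tau_j\ge1/2$.

The operator $BA^{-1}B^\top+M^{-1}$, where $M=M_1\times\dots\times M_m$, is maximal and strongly monotone. Hence (3) has a unique solution $(x^*,\lambda^*)$. Put
$$\beta:=c_0^3,\qquad \sigma:=\beta+1,\qquad G:=(A_0+\beta U)/\sigma,\qquad R_j:=(I+\sigma^{-1}M_j)^{-1}.$$
The matrix $G$ is dominant with symmetric part $U$ and diagonal $D$. For problem (1), $R_j$ is the projection onto $C_j$.

Given $(x,p)$, define $(x^+,p^+)$ by
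$$Gx^++B^\top p^+=Gx+\sigma^{-1}(L-Ax),\qquad p_j^+=(I-R_j)(B_jx^++p_j).\tag{6}$$

**Lemma 1.** *Let $\eta:=\sigma^{-2}$ and*
$$\Phi(x,p):=(1-\eta/4)\|x-x^*\|_U^2+(1+\eta/16)|p-\lambda^*/\sigma|^2 .$$
*Then $\Phi(x^+,p^+)\le(1-\eta/17)\Phi(x,p)$.*

*Proof.* Let $e=x-x^*$ and $\mu=p-\lambda^*/\sigma$, and define $e^+,\mu^+$ likewise. Then
$$Ge^++B^\top\mu^+=Ye,\qquad Y:=(\beta U+A_0-A)/\sigma.\tag{7}$$
By (A1),
$$\sigma^2\|Ye\|_{U^{-1}}^2\le\big(\beta^2+2\beta(1-c_0^{-1})+c_0^2\big)\|e\|_U^2\le(\sigma^2-1)\|e\|_U^2.$$
The second equation of (6) says that $\sigma p^+\in M(Bx^++p-p^+)$. Monotonicity gives $(\mu^+)^\top(Be^++\mu-\mu^+)\ge0$, and so $2(\mu^+)^\top Be^+\ge|\mu^+|^2-|\mu|^2$. Testing (7) with $2e^+$ and using Young's inequality, we find
$$\|e^+\|_U^2+|\mu^+|^2\le(1-\eta)\|e\|_U^2+|\mu|^2.$$
Moreover, (A2), (5) and (7) imply
$$|\mu^+|^2\le\|Ye-Ge^+\|_{D^{-1}}^2\le4\|e\|_U^2+4\|e^+\|_U^2.$$
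Adding $\eta/16$ times this inequality to the previous one yields
$$\Phi(x^+,p^+)\le(1-3\eta/4)\|e\|_U^2+|\mu|^2\le(1+\eta/16)^{-1}\Phi(x,p).$$
The claim follows since $\eta\le1$. ■

A map $F$ is *firmly nonexpansive* if $(F(z)-F(z'))^\top(z-z')\ge|F(z)-F(z')|^2$. The maps $F_j(z):=(I-R_j)(z+p_j)$ have this property. Thus $x^+$ in (6) solves an equation of the form
$$Gx+\sum_{j=1}^JB_j^\top F_j(B_jx)=g.\tag{8}$$
Its left-hand side is continuous and strongly monotone, so the solution exists and is unique.

We call any equation of the form (8) *admissible* if $G$ is dominant, the $F_j$ are firmly nonexpansive, each $B_j$ has at most $s$ nonzero columns, and
$$|B_j(\operatorname{sym}G)^{-1}B_j^\top|\le1/2\qquad(j=1,\dots,J).\tag{9}$$

Replacing $(B_j,F_j)$ by $(\gamma B_j,\gamma F_j(\cdot/\gamma))$ multiplies the $j$-th term of (8) by $\gamma^2$ and preserves firm nonexpansiveness. We can therefore split the $j$-th term arising from (6) into $\lceil2\tau_j\rceil$ equal terms satisfying (9). Hence each step of (6) is an admissible equation with at most $4\tau$ terms. Zero terms may be added freely.

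## 3. Relaxation with Sampled Constraints

Consider an admissible equation (8) with solution $\bar x$. Write $U=\operatorname{sym}G$ and $\bar p_j=F_j(B_j\bar x)$. Let $k$ divide $J$, and set
$$\omega:=200k,\qquad G':=G+\omega U,\qquad U':=\operatorname{sym}G'=(\omega+1)U.$$
Partition the terms into groups of size $k$. Form $S$ by choosing one index from each group, uniformly and independently. Given any $x$ and $p=(p_j)$, let $x^+$ solve
$$G'x^++k\sum_{j\in S}B_j^\top F_j(B_jx^+)=g+\omega Ux-\sum_{j=1}^JB_j^\top p_j+k\sum_{j\in S}B_j^\top p_j.\tag{10}$$
Put $p_j^+=F_j(B_jx^+)$ for $j\in S$, and $p_j^+=p_j$ otherwise. Equation (10) has only $J/k$ nonlinear terms.

**Lemma 2.** *The function $\Psi(x,p):=(\omega+2)\|x-\bar x\|_U^2+2k|p-\bar p|^2$ satisfies*
$$\mathbb E\,\Psi(x^+,p^+)\le\Big(1-\frac1{\omega+2}\Big)\Psi(x,p).$$

*Proof.* With $e=x-\bar x$ and $\mu=p-\bar p$, equation (10) becomes
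$$\omega U(e^+-e)+Ge^++k\sum_{j\in S}B_j^\top\mu_j^+=\xi,\qquad \xi:=k\sum_{j\in S}B_j^\top\mu_j-\sum_{j=1}^JB_j^\top\mu_j.$$
The contributions of the groups to $\xi$ are independent and have mean zero. By (9),
$$\mathbb E\|\xi\|_{U^{-1}}^2\le k\sum_j\|B_j^\top\mu_j\|_{U^{-1}}^2\le\tfrac k2|\mu|^2.$$
We test the error equation with $2e^+$. For $j\in S$ we have $(\mu_j^+)^\top B_je^+\ge|\mu_j^+|^2$. Furthermore,
$$2\xi^\top e^+\le2\xi^\top e+\omega\|e^+-e\|_U^2+\omega^{-1}\|\xi\|_{U^{-1}}^2.$$
The terms containing $\|e^+-e\|_U^2$ cancel, which leaves
$$(\omega+2)\|e^+\|_U^2+2k\sum_{j\in S}|\mu_j^+|^2\le\omega\|e\|_U^2+2\xi^\top e+\omega^{-1}\|\xi\|_{U^{-1}}^2.$$
We take expectations and add $\mathbb E\,2k\sum_{j\notin S}|\mu_j^+|^2=(2k-2)|\mu|^2$. This gives
$$\mathbb E\,\Psi(x^+,p^+)\le\omega\|e\|_U^2+(2k-1)|\mu|^2,$$
and the claim follows from $\omega+2\ge2k$. ■

Equations (6) and (10) will be solved inexactly. A *halving procedure* for an equation with solution $\bar y$ is a randomized map $y\mapsto\tilde y$ such that
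$$\mathbb E\|\tilde y-\bar y\|^2\le\tfrac14\|y-\bar y\|^2\qquad\text{for all }y.$$
The norm is that of the symmetric part of the matrix of the equation. Repeated calls use fresh randomness.

**Lemma 3.** *Consider the iteration of Lemma 1 with $(\theta,\Gamma^2)=(\eta/17,\,1+2\tau)$, or that of Lemma 2 with $(\theta,\Gamma^2)=((\omega+2)^{-1},\,\omega+2+J)$. Replace $x^+$ by the result of $r\ge\log_2(16\Gamma/\theta)$ calls of a halving procedure, started at $x$, and compute $p^+$ from this result. Then each step reduces $(\mathbb E\Phi)^{1/2}$, respectively $(\mathbb E\Psi)^{1/2}$, by at least the factor $1-\theta/4$.*

*Proof.* Fix the current pair, and let $a$ be its value of $\Phi^{1/2}$ or $\Psi^{1/2}$. Both expressions are norms of the error, and both are at least half the $U$-norm of the error in $x$. Hence the exact step satisfies $(\mathbb E\|x^+-x\|_U^2)^{1/2}\le4a$.

The pair $(x^+,p^+)$ is a $\Gamma$-Lipschitz function of $x^+$, by (A2) in the first case and by (9) in the second. Minkowski's inequality bounds the new root mean square error by
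$$\big(\sqrt{1-\theta}+4\Gamma2^{-r}\big)a\le(1-\theta/4)a.\qquad■$$

## 4. Basis Transformation and Recursive Solver

Let $\kappa$ be a known bound for the condition number of the matrix $U$ in (A1), and let $0<\varepsilon<1$. Writing $\operatorname{nnz}$ for the number of nonzero entries, we set
$$N:=\operatorname{nnz}(A)+\operatorname{nnz}(A_0)+\tau,\qquad \Lambda:=2+\log(c_0\kappa N/\varepsilon).$$
We count operations in exact real arithmetic. An evaluation of one $R_j$ counts as one operation.

We use three published results. They concern graph Laplacians, and we state them after deleting the row and column of vertex $0$. Let $G$ be dominant of order $n'$, with $\nu$ nonzero entries and symmetric part $U$. Below, $P$ denotes a fixed power of $2+\log(\nu\operatorname{cond}(U)/\delta)$. Each construction takes $O(\nu P)$ operations and fails with probability at most $\delta$.

**(F1) Low-stretch trees [9].** Give each undirected edge $f$ the total weight $c_f$ of the arcs joining its ends. One can find a spanning tree $\mathcal T$ with
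$$\sum_ew_e\sum_{f\in\mathcal T_e}c_f^{-1}=O(\nu P),$$
where $\mathcal T_e$ is the tree path between the ends of the arc $e$.

**(F2) Sparsification of balanced graphs [5].** One can find a dominant $\tilde G$ with $O(n'P)$ nonzero entries such that $|y^\top(\tilde G-G)x|\le\frac12\|x\|_U\|y\|_U$ for all $x,y$.

**(F3) Approximate partial Cholesky factorization [8], building on [14].** Let $Z$ be an index set, ordered last. One can find a positive diagonal matrix $\Delta_0$, a symmetric dominant matrix $\Sigma$ on $Z$ with $O(|Z|P)$ nonzero entries, and an invertible matrix $T$ with $(Ty)_Z=y_Z$ for all $y$, such that
$$\tfrac78U\preceq\tilde U:=T^{-\top}\operatorname{diag}(\Delta_0,\Sigma)T^{-1}\preceq\tfrac98U.$$
Up to a permutation, $T^{-1}$ is triangular with $O(\nu P)$ nonzero entries. Hence $T$ and $T^\top$ can be applied at this cost.

All matrices below have order at most $n$, and their symmetric parts have condition number at most $nN\kappa$. We will also have $\log(1/\delta)=\Lambda^{O(1)}$. Thus $P=\Lambda^{O(1)}$ throughout. Until the last part of the proof of Theorem 7 we assume that no construction fails.

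**Lemma 4.** *For every $k\ge1$ one can compute, in $\nu\Lambda^{O(1)}$ operations, an index set $Z_0$ with $|Z_0|\le\Lambda^{O(1)}\nu/k$ and a dominant matrix $G_1$ on $Z_0$ with the following properties. It has $O(\nu)$ nonzero entries, and $\operatorname{cond}(\operatorname{sym}G_1)\le n'\operatorname{cond}(U)$. Extended by zero, it satisfies*
$$\operatorname{sym}G_1\preceq9kU,\qquad |y^\top(G-G_1)x|\le18k\|x\|_U\|y\|_U.$$

The proof is given in Appendix A. The next lemma provides the basis transformation.

**Lemma 5.** *Let $\mathcal I$ be an index set. In $\nu\Lambda^{O(1)}$ operations one can compute a set $Z\supset\mathcal I$, a matrix $T$ as in (F3), a positive diagonal matrix $\Delta$ and a dominant matrix $G^c$ on $Z$, such that*
$$\operatorname{nnz}(G^c)\le\Lambda^{O(1)}(|\mathcal I|+\nu/k),\qquad \operatorname{cond}(\operatorname{sym}G^c)\le2\operatorname{cond}(U),$$
*and such that $H:=T^{-\top}\operatorname{diag}(\Delta,G^c)T^{-1}$ satisfies*
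$$|y^\top(H-G')x|\le\tfrac14\|x\|_{U'}\|y\|_{U'}.\tag{11}$$

*Proof.* Apply (F2) to the matrix $G_1$ of Lemma 4, and extend the result $G_2$ by zero. Then
$$|y^\top(G_2-G)x|\le23k\|x\|_U\|y\|_U.$$
Apply (F3) with $Z=Z_0\cup\mathcal I$, and put $H=G_2+\omega\tilde U$. We have $H-G'=(G_2-G)+\omega(\tilde U-U)$. Since $23k+\omega/8\le(\omega+1)/4$, this proves (11).

The matrix $T$ preserves the coordinates in $Z$, so $T^\top G_2T=G_2$. Thus $H$ has the required form, with $\Delta=\omega\Delta_0$ and $G^c=(G_2)_{ZZ}+\omega\Sigma$. The matrix $G^c$ is dominant and has the stated sparsity.

Finally, let $V=\operatorname{sym}H$ and $U^c=\operatorname{sym}G^c$. Inequality (11) and the factorization give
$$\tfrac34U'\preceq V\preceq\tfrac54U',\qquad (U^c)^{-1}=(V^{-1})_{ZZ}.\tag{12}$$
This implies the bound on the condition number. ■

Write the sampled equation (10) as $G'y+\mathcal F(y)=g'$. Apply Lemma 5 with $\mathcal I$ the set of nonzero columns of the $B_j$, $j\in S$. Then $\mathcal F$ is monotone, depends only on $y_Z$, and has values supported in $Z$. We use the iteration
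$$H(y^+-y)+\mathcal F(y^+)=g'-G'y.\tag{13}$$
Let $f=T^\top(g'-G'y)$. Since $T^\top$ fixes vectors supported in $Z$, the step decouples into
$$G^cz+\mathcal F(z)=f_Z+G^cy_Z,\qquad y^+=y+T\begin{pmatrix}\Delta^{-1}f_{Z^c}\\ z-y_Z\end{pmatrix},\tag{14}$$
where $Z^c$ is the complement of $Z$.

**Lemma 6.** *The first equation of (14) is admissible with $J/k$ terms. If $z$ is approximated by four calls of a halving procedure, started at $y_Z$, then (14) is a halving procedure for (10).*

*Proof.* The terms of $\mathcal F$ have the matrices $\sqrt kB_j$. By (9) and (12), their quantities in (9) with respect to $G^c$ are
$$k|B_jV^{-1}B_j^\top|\le\frac43\cdot\frac{k}{2(\omega+1)}\le\frac12.$$
This proves admissibility.

Let $e$ and $e^+$ be the errors before and after the exact step (13). Monotonicity of $\mathcal F$, together with (11) and (12), gives
$$\tfrac34\|e^+\|_{U'}^2\le(e^+)^\top He^+\le(e^+)^\top(H-G')e\le\tfrac14\|e^+\|_{U'}\|e\|_{U'}.$$
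Hence $\|e^+\|_{U'}\le\frac13\|e\|_{U'}$.

The initial error of the reduced solve is $\|z-y_Z\|_{U^c}\le\|y^+-y\|_V$. An error $\zeta$ in $z$ changes $y^+$ by a vector of $V$-norm $\|\zeta\|_{U^c}$. By (12), the additional root mean square error in the $U'$-norm is therefore at most
$$\sqrt{5/3}\cdot\tfrac1{16}\cdot\tfrac43\|e\|_{U'}\le\tfrac16\|e\|_{U'}.$$
Minkowski's inequality completes the proof. ■

Fix a depth $t$. An *equation of level $l$* is an admissible equation with $k^{t-l}$ terms.

---

**Algorithm 1** Halving procedure for an equation of level $l$, with starting vector $x$.

1. If $l=t$, return $G^{-1}(g-B_1^\top F_1(B_1x))$, computed by Gaussian elimination.
2. Set $p_j=F_j(B_jx)$ for all $j$.
3. Repeat $O(k\Lambda)$ times:
   - Draw $S$, form (10), and compute the transformation of Lemma 5.
   - Starting from $y=x$, perform $O(\Lambda)$ steps (14). In each of them obtain $z$ from four calls of Algorithm 1 on level $l+1$.
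   - Set $x=y$, and set $p_j=F_j(B_jx)$ for $j\in S$.
4. Return $x$.

---

**Theorem 7.** *Assume (A1) and (A2), and let $t$ be an integer with $1\le t\le\log_2N$. There is a randomized algorithm which, for all maximal monotone $M_j$ and every starting pair $(x^0,\lambda^0)$, uses*
$$(c_0s)^{O(1)}\,N^{1+1/t}\,\Lambda^{O(t)}$$
*operations and returns, with probability at least $1-1/N$, a pair satisfying*
$$\|x-x^*\|_U+|\lambda-\lambda^*|\le\varepsilon\big(\|x^0-x^*\|_U+|\lambda^0-\lambda^*|\big).\tag{15}$$
*The implied constants are absolute. In particular, the cost is $N^{1+o(1)}$ if $c_0$, $s$ and $\Lambda$ are $N^{o(1)}$.*

*Proof.* Let $k=\lceil(4N)^{1/t}\rceil$, so that $4N\le k^t\le2^t\cdot4N\le4N^2$. After splitting terms and adding zero terms, each step of (6) is an equation of level $0$ whose matrix has at most $k^t$ nonzero entries. By Lemma 5, the condition numbers on level $l$ are at most $2^l\kappa\le N\kappa$. Lemma 4 increases this by at most a factor $n$, in accordance with our convention on $P$.

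*Algorithm 1 is a halving procedure.* On level $t$, the errors before and after Step 1 satisfy
$$\|e^+\|_U^2\le|B_1e|\,|B_1e^+|\le\tfrac12\|e\|_U\|e^+\|_U$$
by (9). Now let $l<t$, and assume the claim on level $l+1$. By Lemmas 6 and 3, each pass of Step 3 reduces $(\mathbb E\Psi)^{1/2}$ by the factor $1-1/(4\omega+8)$. After Step 2 we have
$$\Psi\le(\omega+2+kJ)\|x-\bar x\|_U^2,\qquad J=k^{t-l}.$$
Since $\Psi\ge(\omega+2)\|x-\bar x\|_U^2$ at all times, $O(k\log(2J))=O(k\Lambda)$ passes suffice.

*Cost of Algorithm 1.* Let $\nu_l$ bound the number of nonzero matrix entries on level $l$. By Lemma 5,
$$\nu_{l+1}\le\Lambda^{O(1)}\big(\nu_l/k+sk^{t-l-1}\big),\qquad\text{hence}\qquad \nu_l\le s\Lambda^{O(l)}k^{t-l}.$$
A call on level $l<t$ makes $O(k\Lambda^2)$ calls on the next level. Apart from these it uses $k\Lambda^{O(1)}(\nu_l+s^2k^{t-l})$ operations. A call on level $t$ costs $O(\nu_t^3+s^2)$. Summing over the levels, one call on level $0$ costs
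$$s^3k^{t+1}\Lambda^{O(t)}\le s^3N^{1+1/t}\Lambda^{O(t)}.$$

*Outer iteration.* Run (6) from $(x^0,\lambda^0/\sigma)$ for $O(\sigma^2\Lambda)$ steps, each with $O(\Lambda)$ calls of Algorithm 1. Return $x$ and $\lambda=\sigma p$. By Lemmas 1 and 3, the expected square of the left-hand side of (15) is then at most $1/(2N)$ times the square of its right-hand side. By Markov's inequality, (15) fails with probability at most $1/(2N)$.

*Failures of the constructions.* The number of calls of (F1)–(F3) is at most $c_0^{O(1)}N\Lambda^{O(t)}$, independently of $\delta$. Choose $\delta$ so that their total failure probability is at most $1/(2N)$. Then $\log(1/\delta)=\Lambda^{O(1)}$. The preceding analysis applies to the process in which every faulty output is replaced by a correct one. That process agrees with the actual algorithm except with probability $1/(2N)$. The actual algorithm is stopped if it exceeds the operation bound.

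The last assertion follows with $t=\lceil(\log N/\log\Lambda)^{1/2}\rceil$. ■

## 5. Applications

### 5.1. Generalized box constraints and overlapping constraints

For $U$ and $D$ from (A1), define
$$\rho:=\max_iD_{ii}(U^{-1})_{ii}=\max_i\ \max_{x\ne0}\frac{D_{ii}x_i^2}{\|x\|_U^2}.$$
We call the constraints *uniformly independent* with constant $c_1$ if, after multiplying each block by a positive number,
$$BD^{-1}B^\top\succeq I,\qquad |B_jD^{-1}B_j^\top|\le c_1\quad(j=1,\dots,m).\tag{16}$$
Multipliers always refer to this scaling.

For the generalized box constraints of [3], the matrix $BD^{-1}B^\top$ is diagonal, so (16) holds with $c_1=1$. Condition (16) also permits overlapping supports. For mortar constraints it is an inf-sup condition in weighted Euclidean norms. The unknowns in one constraint need not be close to each other in the mesh.

**Corollary 8.** *Assume (A1) and (16), let each $B_j$ have at most $s$ nonzero columns, and let a bound $\bar\rho\ge\rho$ be given. Then Theorem 7 applies with $\tau\le c_1s\bar\rho n$.*

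*Proof.* A principal submatrix of $D^{1/2}U^{-1}D^{1/2}$ of order at most $s$ has trace, and hence norm, at most $s\rho$. Therefore
$$|B_jU^{-1}B_j^\top|\le s\rho\,|B_jD^{-1}B_j^\top|\le c_1s\bar\rho.$$
Full row rank gives $m\le n$. ■

The vector returned in Theorem 7 need not be feasible. For generalized box constraints, the $D$-orthogonal projection onto $K$ is explicit. By (5) it increases the $U$-norm of the error by at most the factor $\sqrt{2\kappa}$. In this case a feasible output is obtained within the same operation bound.

### 5.2. Finite element discretizations

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, consist of finitely many bounded Lipschitz polyhedral bodies. Each body is clamped on a fixed part of its boundary of positive measure. It carries a conforming, shape regular simplicial mesh that resolves this part. We use nodal Lagrange bases of fixed degree and a fixed number of components.

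Let $a$ be a bounded, coercive, possibly nonsymmetric bilinear form on the $H^1$ functions vanishing on the clamped part. Let $A$ be the stiffness matrix in one of the following cases.

- **(a)** Continuous elements and the form $a$.
- **(b)** Discontinuous elements and a form with $\operatorname{nnz}(A)=O(n)$ which is bounded and coercive, uniformly in the mesh, for the norm
$$\Big(\sum_E\|\nabla v\|_{L^2(E)}^2+\sum_Fh_F^{-1}\|[v]\|_{L^2(F)}^2\Big)^{1/2}.$$
Here $E$ runs over the elements and $F$ over the interior and clamped faces.
- **(c)** Continuous elements, a fully clamped boundary, and the form
$$\alpha\,a(u,v)+\int_\Omega(b\cdot\nabla u)\cdot v,$$
where $b\in L^\infty$, $\operatorname{div}b=0$, $\alpha>0$ and $\alpha\ge h_{\max}\|b\|_{L^\infty}$.

The form $a$ is assumed to be local, so that $\operatorname{nnz}(A)=O(n)$ in all three cases.

**Theorem 9.** *In each of the cases (a)–(c), let the constraints satisfy (16) and have at most $s$ nonzero columns per block, with $c_1$ and $s$ fixed. Here $U$ and $D$ are the matrices constructed in the proof, and $D_{ii}\simeq h_i^{d-2}$ up to a common factor, where $h_i$ is the local mesh width. Suppose that $h_{\min},\varepsilon\ge n^{-c}$ for a fixed $c$. Then the accuracy (15) is reached, with probability at least $1-1/n$, in*
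$$n\exp\big(O(\sqrt{\log n\,\log\log n})\big)$$
*operations. The constant is independent of $L$, the operators $M_j$, $\alpha$ and $b$. It depends on the mesh only through the shape regularity and $c$.*

*Proof.* The symbols $\lesssim$ and $\simeq$ hide constants with the stated independence. Let $v$ be the finite element function with coefficient vector $x$.

*Case (a).* For each component define
$$x^\top Ux=\sum_Eh_E^{d-2}\sum_{\{i,j\}\subset E}(x_i-x_j)^2,$$
with the value zero at clamped nodes. This matrix is dominant, and $D_{ii}\simeq h_i^{d-2}$. Scaling to the reference element gives $\|x\|_U\simeq\|\nabla v\|_{L^2}$. Hence (A1) holds with $A_0=U$ and $c_0\lesssim1$.

The inverse inequality and Hölder's inequality give $|x_i|\lesssim h_i^{-d/r}\|v\|_{L^r}$, uniformly for $r\ge2$. For $d=3$, take $r=6$. The Sobolev inequality then yields $\rho\lesssim1$. For $d=2$, use $\|v\|_{L^r}\lesssim\sqrt r\,\|\nabla v\|_{L^2}$ with $r=2+|\log h_i|$. This yields $\rho\lesssim1+|\log h_{\min}|$.

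*Case (b).* Add to $x^\top Ux$ the terms $h_F^{d-2}(x_i-x_j)^2$ for coinciding nodes on the two sides of each interior face $F$. Add $h_F^{d-2}x_i^2$ for nodes on clamped faces. Then $\|x\|_U$ is equivalent to the norm in (b), which gives (A1) with $A_0=U$.

Nodal averaging [11] produces a continuous, clamped finite element function $\tilde v$ with
$$\|\nabla\tilde v\|_{L^2}^2+\sum_ih_i^{d-2}|x_i-\tilde v_i|^2\lesssim\|x\|_U^2,$$
where $\tilde v_i$ is its value at the $i$-th degree of freedom. The bounds for $\rho$ follow from case (a).

*Case (c).* Let $U_h$ be the matrix from (a), with edge weights $w_{ij}$. For each component, the convection matrix has the entries $A^b_{ij}=\int(b\cdot\nabla\varphi_j)\varphi_i$. On the free nodes it is skew-symmetric, since $\operatorname{div}b=0$. Its row sums over all nodes, including the clamped ones, vanish. For $i\ne j$ we have
$$|A^b_{ij}|\le c_2\alpha w_{ij},$$
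with a fixed $c_2>0$.

It follows that $A_0=A^b+c_2\alpha U_h$ has nonpositive off-diagonal entries. Its $i$-th row and column sums are
$$\sum_{j\text{ clamped}}\big(c_2\alpha w_{ij}\mp A^b_{ij}\big)\ge0.$$
Thus $A_0$ is dominant with $U=c_2\alpha U_h$. The convection cancels in $A-A_0$ and in $x^\top Ax$, so $c_0\lesssim1$. Scaling $U_h$ does not change $\rho$.

*Conclusion.* In all cases $\rho\lesssim\log n$, and
$$\operatorname{cond}(U)\le2\max_iD_{ii}\operatorname{tr}(U^{-1})\le2\rho n\,\frac{\max_iD_{ii}}{\min_iD_{ii}}=n^{O(1)}.$$
Corollary 8 gives $N\lesssim n\log n$, and $\Lambda\lesssim\log n$. Apply Theorem 7 with $t=\lceil(\log N/\log\Lambda)^{1/2}\rceil$. ■

By Korn's inequality, case (a) contains linear elasticity. Thus the theorem covers Signorini contact with arbitrary nodal normals, and node-to-node contact of several clamped bodies. If $B_j$ selects all components at one node, then (16) holds with $c_1=1$. This covers Tresca friction and arbitrary convex nodal sets in the whole domain, such as simplices, balls and cones.

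### 5.3. The dependence on $\tau$

Suppose that $A=U$ and that the constraints are scalar. Then $\tau$ can be taken as the trace of $BA^{-1}B^\top$, a matrix whose eigenvalues are at least $1/2$. The standard bound for randomized coordinate relaxation on linear systems with this matrix is $O(\tau)$ steps per error halving [16]. Each such step needs a column of a dense matrix. Theorem 7 reaches almost this count in arithmetic operations, in addition to the size of the input.

Removing $\tau$ from Theorem 7 would have consequences well beyond contact problems. Let $X$ be any matrix with unit rows and at most $s$ nonzero entries per row, and let $\gamma\ge1$. Introduce an unknown $y_{ji}$ for each $X_{ji}\ne0$, and consider
$$\min\ |z|^2+\gamma\sum_{X_{ji}\ne0}(y_{ji}-z_i)^2\qquad\text{subject to}\qquad g_j\le\sum_iX_{ji}y_{ji}\le g_j.$$
The matrix of this problem is symmetric and dominant, with a condition number polynomial in $\gamma$ and the problem size. The constraints have disjoint supports. Eliminating $y$ leaves
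$$\min_z\ |z|^2+\gamma|Xz-g|^2.$$
A version of Theorem 7 without $\tau$ would therefore solve all such sparse regularized least squares problems to high accuracy in almost linear time. We know of no algorithm that does this; see [15] for related reductions.

## Appendix A. Proof of Lemma 4

The graph of $G$ is connected because $U$ is positive definite. Take the tree $\mathcal T$ from (F1) and root it at $0$. For a tree edge $f$ define
$$\operatorname{cong}(f):=\sum_{e:\,f\in\mathcal T_e}w_e,\qquad \operatorname{load}(f):=\operatorname{cong}(f)/c_f.$$
By (F1), the total load $\Theta$ is at most $\nu\Lambda^{O(1)}$.

*Construction.* We mark the vertex $0$ and then mark further vertices in three stages.

1. Mark both ends of every edge with load greater than $k/2$. This marks at most $4\Theta/k$ vertices.
2. Proceed from the leaves to the root. Mark $v$ if the edges reachable downwards from $v$, without passing through a marked vertex, have total load greater than $k/2$. These edge sets are disjoint for different marked vertices, so at most $2\Theta/k$ vertices are added.
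3. Mark all lowest common ancestors of marked vertices. This at most doubles the number of marked vertices other than $0$.

Let $Z_0$ be the set of marked vertices other than $0$. Then $|Z_0|\le12\Theta/k$.

Split the tree at the marked vertices into edge-disjoint subtrees, called *pieces*, in which marked vertices occur only as leaves. By Stage 3, each piece contains one or two marked vertices. By Stages 1 and 2, a piece is either a single edge with two marked ends or has load at most $k$.

In each piece with two marked vertices, delete an edge $f^*$ of least congestion on the path joining them. Every component of the remaining forest contains exactly one marked vertex, which we take as its root. Denote the root of $v$ by $r(v)$.

Replace each arc $(u,v)$ by $(r(u),r(v))$, keeping its weight, and discard loops. The resulting graph is balanced. Let $G_1$ be its matrix. For a vector $z$ on $Z_0$, formula (4) gives
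$$z^\top G_1z=\|z\circ r\|_U^2,\qquad |z|^2\le|z\circ r|^2\le n'|z|^2.$$
Hence $G_1$ is dominant and satisfies the condition number bound. The congestions are computed by lowest common ancestor queries and subtree sums. The remaining steps are traversals, so the cost is as stated.

*Path estimate.* For an arc $e=(u,v)$, let $P_e$ be the symmetric difference of the forest paths from $u$ to $r(u)$ and from $v$ to $r(v)$. It meets at most two pieces.

A forest edge $f$ belongs to $P_e$ exactly when just one end of $e$ lies below $f$ in the forest. The vertices below $f$ are separated from the rest of $\mathcal T$ either by $f$ alone, or by $f$ and the deleted edge $f^*$ of the same piece. In the second case $f$ lies on the path between the two marked vertices, so $\operatorname{cong}(f^*)\le\operatorname{cong}(f)$. In both cases,
$$\sum_{e:\,f\in P_e}w_e\le2\operatorname{cong}(f).\tag{A.1}$$

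Write $d_fx$ for the difference of $x$ across $f$. We apply the Cauchy–Schwarz inequality in each piece $Q$ and use (A.1). Since every piece containing a forest edge has load at most $k$,
$$
\begin{aligned}
\sum_ew_e\Big(\sum_{f\in P_e}|d_fx|\Big)^2
&\le2\sum_Q\Big(\sum_ew_e\sum_{f\in P_e\cap Q}c_f^{-1}\Big)\sum_{f\in Q}c_f|d_fx|^2\\
&\le4k\sum_{f\in\mathcal T}c_f|d_fx|^2\le8k\|x\|_U^2.
\end{aligned}
$$
Set $\ell_e(x):=|x_u-x_v|+\sum_{f\in P_e}|d_fx|$. The triangle inequality and (4) give
$$\frac12\sum_ew_e\ell_e(x)^2\le(1+2\sqrt k)^2\|x\|_U^2\le9k\|x\|_U^2.\tag{A.2}$$

*Symmetric part.* We have $|x_{r(u)}-x_{r(v)}|\le\ell_e(x)$. Hence (A.2) implies $0\preceq\operatorname{sym}G_1\preceq9kU$, and therefore
$$|y^\top(U-\operatorname{sym}G_1)x|\le9k\|x\|_U\|y\|_U.\tag{A.3}$$

*Skew-symmetric part.* Fix $x,y$ and put $[u,v]:=x_uy_v-x_vy_u$. By (4), the skew-symmetric part of $G-G_1$ has the bilinear form
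$$\frac12\sum_{e=(u,v)}w_e\big([u,v]-[r(u),r(v)]\big).\tag{A.4}$$
For any walk $v_0,\dots,v_p$, with increments $\delta_ix$ and $\delta_iy$, induction on $p$ gives
$$\sum_{i=1}^p[v_{i-1},v_i]-[v_0,v_p]=\sum_{i<j}(\delta_ix\,\delta_jy-\delta_jx\,\delta_iy).$$
The modulus of this expression is at most $(\sum_i|\delta_ix|)(\sum_i|\delta_iy|)$.

Let $\pi(v)$ be the sum of the brackets along the forest path from $r(v)$ to $v$. If $r(u)\ne r(v)$, apply the identity to the walk from $r(u)$ to $u$, across $e$, and from $v$ to $r(v)$. If $r(u)=r(v)$, apply it to the closed walk formed by $e$ and $P_e$. In both cases,
$$\big|\pi(u)+[u,v]-\pi(v)-[r(u),r(v)]\big|\le\ell_e(x)\ell_e(y).$$
The graph is balanced, so $\sum_ew_e(\pi(u)-\pi(v))=0$. By (A.2), the modulus of (A.4) is thus at most
$$\frac12\sum_ew_e\ell_e(x)\ell_e(y)\le9k\|x\|_U\|y\|_U.$$
Together with (A.3), this proves the lemma. ■
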